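# A Trichotomy for Representations of Finite-State Functions by One-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions computed by a fixed finite automaton on binary words can be tractably represented by one-hidden-layer Heaviside perceptron networks as the input length $d$ grows. Two closure conditions separate exactly three cases. In the first, polynomially many units with bounded output weights give an exact representation. In the second, variation with respect to half-spaces is polynomial and uniform approximation is tractable, but for infinitely many $d$ exact representation requires exponentially many units or exponentially large output weights. In the third, for infinitely many $d$ variation is exponential, and for infinitely many $d$ uniform approximation within a small constant requires total output weight $2^{\Omega(\sqrt d)}$. For exact representations by Gaussian units with free centers, we obtain a polynomial versus exponential dichotomy for the number of units, with no restriction on weights.

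**Keywords:** model complexity, shallow and recurrent networks, variation with respect to half-spaces, finite automata.

## 1 Introduction

Every function on the Boolean cube can be computed by a network with one hidden layer, but such a network may be much larger than a deep one. Kůrková [1] called for a characterization of the tasks for which this happens. She called a sequence of $d$-variable functions *tractable* if it is represented by shallow networks whose numbers of units and output weights grow polynomially with $d$. As an obstacle to tractability she studied large variation with respect to a dictionary, a norm going back to Barron [2].

Exponential lower bounds on variation with respect to half-spaces are known for random functions [1], for the inner product mod 2 [3, 4], and for functions given by Hadamard matrices [5]. Particular functions of real variables also separate one hidden layer from two [6, 7]. These results supply hard examples, but they do not say which deep computations have shallow counterparts. Moreover, small variation is only a necessary condition for tractability.

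In this paper, we give a characterization for all tasks computed by finite automata. These are the tasks computed by recurrent perceptron networks of fixed size [8]. They include all regular languages, and both the parity and (after a reordering of variables) the inner product discussed in [1]. Each of them has a feedforward perceptron network with $O(d)$ units, bounded weights and $O(\log d)$ layers, obtained by composing transitions along a balanced tree.

We show that one condition, on integer affine combinations of words, decides whether variation is polynomial or exponential. A second condition, on real affine combinations, decides whether a task of polynomial variation is tractable or exponentially intractable. For example, checking that $z=x+y$ for binary numbers is tractable. Checking that $z$ is the bitwise XOR of $x$ and $y$ has at most linear variation, yet it is exponentially intractable. Checking that $z$ is their bitwise AND has exponential variation. Since the second lower bound cannot come from variation, we derive it from an estimate of $\sum|w_j|^p$ with $p<1$, where $w_j$ are the output weights.

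The closest earlier results are classifications of regular languages by Boolean circuit complexity [9, 10], communication complexity [11] and quantum query complexity [12]. We know of no such classification for one-hidden-layer networks.

Section 2 introduces notation and Section 3 states the classification. Sections 4 and 5 prove the upper and lower bounds, and Section 5 ends with examples. Section 6 discusses the limits of the results.

## 2 Preliminaries

Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. The dictionary $H_d$ consists of the functions $x\mapsto\vartheta(a\cdot x+t)$ on $\{0,1\}^d$, with arbitrary real $a$ and $t$. A *shallow perceptron network* is a sum $\sum_{j=1}^n w_jg_j$ with $g_j\in H_d$. The *variation* $\|F\|_{H_d}$ is the least value of $\sum|w_j|$ over networks representing $F$ [1, Proposition 1]. A *Gaussian unit* is a function $\exp(-a\|x-c\|^2)$ with $a>0$ and $c\in\mathbb R^d$.

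A *flat* is a nonempty intersection of $\{0,1\}^d$ with an affine subspace. Its affine hull is defined by integer equations. Combining these with rapidly growing coefficients, we can write the flat as $\{x: a\cdot x=t\}$ with $a\in\mathbb Z^d$, $t\in\mathbb Z$. Its characteristic function is then

$$\vartheta(a\cdot x-t)-\vartheta(a\cdot x-t-1).\tag{1}$$

Conversely, Hansen and Podolskii [13] proved that the points of $\{0,1\}^d$ in any half-space form a disjoint union of $d^{O(1)}$ flats (see also [14, Theorem 2.2]).

Put $E(y)=\exp(2\pi\mathrm iy)$. A *character* is a function $x\mapsto E(\xi\cdot x)$ with $\xi\in\mathbb R^d$. We use three *costs* of a function $F:\{0,1\}^d\to\mathbb C$:

- $A(F)$ is the infimum of $\sum|c_j|$ over expansions $F=\sum c_j\chi_j$ in characters.
- $N_p(F)$, for $0<p<1$, is the infimum of $\sum|c_j|^p$ over expansions in characteristic functions of flats.
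- $T(F)$ is the least number of functions of the form $\prod_i\phi_i(x_i)$ whose sum is $F$.

Each cost is subadditive and submultiplicative, and does not increase when variables are fixed. Multiplication by a scalar $\lambda$ increases it by a factor of at most $1+|\lambda|$.

For a large integer $q$, the function (1) equals $q^{-1}\sum_{j=1}^qE(j(a\cdot x-t)/q)$. Together with [13], this gives

$$A(F)\le d^{O(1)}\|F\|_{H_d},\qquad N_p\Big(\sum_jw_jg_j\Big)\le d^{O(1)}\sum_j|w_j|^p\quad(g_j\in H_d).\tag{2}$$

A linear combination of $n$ Gaussian units has $T\le n$.

In a finite monoid $M$, write $s\preceq t$ if $s\in MtM$. Write $s\approx t$ if also $t\preceq s$, and $s\prec t$ if $s\preceq t$ but $s\not\approx t$. We need two standard facts [15].

- **(M1)** If $st\approx s$, then $s\in stM$. If $ts\approx s$, then $s\in Mts$.
- **(M2)** For an idempotent $e=e^2$, the set $eMe$ is a monoid with identity $e$. Its group $G_e$ of invertible elements consists of the elements having a positive power equal to $e$. A product in $eMe$ lies in $G_e$ if and only if all its factors do.

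## 3 Finite-State Functions

A function $f:\{0,1\}^*\to\mathbb R$ is *finite-state* if its value is determined by the last state of a deterministic finite automaton. Let $f_d$ be its restriction to $\{0,1\}^d$. Words $x,y$ are equivalent if $f(\alpha x\beta)=f(\alpha y\beta)$ for all words $\alpha,\beta$. The classes $[x]$ form a finite monoid $M$, the *syntactic monoid* of $f$.

For an idempotent $e\in M$, fix a word $\bar e$ with $[\bar e]=e$ and put

$$\langle x\rangle=e[x]e,\qquad U_{e,b}=\{x\in\{0,1\}^b:\langle x\rangle=e\}.$$

Thus $U_{e,b}$ consists of the blocks of length $b$ that have no effect between two copies of $\bar e$. Note that $\langle x\bar ey\rangle=\langle x\rangle\langle y\rangle$.

For $U\subseteq\{0,1\}^b$, let $\operatorname{hull}_{\mathbb Z}U$ be the set of $v\in\{0,1\}^b$ of the form

$$v=\sum_{u\in U}n_uu,\qquad\sum_{u\in U}n_u=1,$$

with integers $n_u$. Define $\operatorname{hull}_{\mathbb R}U$ in the same way with real $n_u$, and let $\operatorname{hull}_\square U$ be the smallest subcube containing $U$. All hulls of the empty set are empty. We have

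$$U\subseteq\operatorname{hull}_{\mathbb Z}U\subseteq\operatorname{hull}_{\mathbb R}U\subseteq\operatorname{hull}_\square U.$$

We consider three conditions on $f$, each required for all idempotents $e$ and all lengths $b$:

- **(Z)** $\langle v\rangle=e$ for every $v\in\operatorname{hull}_{\mathbb Z}U_{e,b}$.
- **(R)** $\langle v\rangle\in G_e$ for every $v\in\operatorname{hull}_{\mathbb R}U_{e,b}$.
- **(C)** $\langle v\rangle\in G_e$ for every $v\in\operatorname{hull}_\square U_{e,b}$.

A finite-state function may vanish at all odd lengths, so lower bounds need not hold for every $d$. We say that a bound holds *frequently* if it holds on an infinite set of lengths $d$ with bounded gaps. Constants, including $c>0$, may depend on $f$ but not on $d$.

**Theorem 1.** *Let $f$ be a finite-state function.*

*(i) If (Z) and (R) hold, then $f_d$ is represented by a shallow perceptron network with $d^{O(1)}$ units and output weights bounded by $\max|f|$.*

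*(ii) If (Z) holds and (R) fails, then $\|f_d\|_{H_d}=d^{O(1)}$. For every $\varepsilon\in(0,1)$, a network with $d^{O(1)}/\varepsilon^2$ units and $\sum|w_j|=d^{O(1)}$ approximates $f_d$ uniformly within $\varepsilon$. However, frequently every exact representation $f_d=\sum_{j=1}^nw_jg_j$ with $g_j\in H_d$ satisfies*
$$\max\{n,|w_1|,\dots,|w_n|\}\ge2^{cd}.$$

*(iii) If (Z) fails, then frequently $\|f_d\|_{H_d}\ge2^{cd}$. Moreover, let $\varepsilon$ be less than half the least distance between distinct values of $f$. Then for some $c_\varepsilon>0$, frequently every real $g$ with $\max|g-f_d|\le\varepsilon$ has $\|g\|_{H_d}\ge2^{c_\varepsilon\sqrt d}$.*

In particular, $f$ is tractable for shallow perceptron networks if and only if (Z) and (R) hold. For Gaussian units, the number of units can be classified without reference to weights.

**Theorem 2.** *Let $f$ be a finite-state function. If (Z) and (C) hold, then $f_d$ is a linear combination of $d^{O(1)}$ Gaussian units of any prescribed width, with centers in $\mathbb R^d$. Otherwise, frequently every representation of $f_d$ by Gaussian units has at least $2^{cd}$ units, whatever the centers, widths and output weights.*

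## 4 Constructions of Small Networks

We first cut words into boundedly many pieces governed by the sets $U_{e,b}$. The induction follows the classical method for unambiguous products [16, 11]. A *slice* is a set $\{x\in\{0,1\}^n:\alpha x\beta\in U_{e,b}\}$, where $\alpha,\beta$ are fixed words and $b=|\alpha|+n+|\beta|$.

**Proposition 1.** *For every $r\in M$, the set $L_{r,d}=\{x\in\{0,1\}^d:[x]=r\}$ is a disjoint union of $d^{O(1)}$ sets, each a concatenation of $O(1)$ slices and single letters.*

**Proof.** Let $s\approx t\approx r$. We claim that

$$Q_n(s,t,r)=\{x\in\{0,1\}^n:s[x]t=r\}$$

is a slice whenever it contains a word $x_0$. By (M1), $s=rs'$ and $t=t'r$ for some $s',t'$. Put $r'=s'[x_0]t'$ and $e=rr'$. Then $rr'r=r$, so $e$ is idempotent, $er=r$ and $es=s$. The equation $s[x]t=r$ is equivalent to $es[x]t'e=e$: multiply on the right by $r'$ in one direction and by $r$ in the other. Taking $[\alpha]=s$ and $[\beta]=t'$ proves the claim.

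We now use downward induction on $\prec$. If $r\approx1$, then $L_{r,d}=Q_d(1,1,r)$. Otherwise let $[x]=r$. The class of every factor of $x$ is $\succeq r$. Write $x=yaz$, where $a$ is a letter and $y$ is the longest prefix with $[y]\succ r$. Then $[ya]\approx r$.

If $[z]\succ r$, record $|y|,[y],a,[z]$. The words of $L_{r,d}$ with this record form the set

$$L_{[y],|y|}\,\{a\}\,L_{[z],|z|}.$$

If $[z]\approx r$, write $z=z'a'y'$, where $a'$ is a letter and $y'$ is the longest suffix with $[y']\succ r$. Record $|y|,[y],a,|y'|,[y'],a'$. The words of $L_{r,d}$ with this record form the set

$$L_{[y],|y|}\,\{a\}\,Q_{|z'|}([ya],[a'y'],r)\,\{a'\}\,L_{[y'],|y'|}.$$

There are $O(d^2)$ records, and the induction hypothesis applies to every set $L$ in these products. ∎

Let $N=|G_e|$. For a word $x$ with $\langle x\rangle\in G_e$, put $x^-=(\bar ex)^{N-1}$. Its length depends only on $|x|$, and

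$$\langle yx^-\rangle=\langle y\rangle\langle x\rangle^{-1}\quad\text{for every word }y.\tag{3}$$

**Proposition 2.** *Assume (Z). Let $u_0\in U_{e,b}\subseteq X\subseteq\{0,1\}^b$, where $\langle x\rangle\in G_e$ for all $x\in X$. Then there is a subgroup $\Lambda\subseteq\mathbb Z^b$ such that $X$ meets at most $|M|$ cosets of $\Lambda$ and $U_{e,b}=X\cap(u_0+\Lambda)$.*

**Proof.** Let $\Lambda$ be generated by the differences $x-x'$ with $x,x'\in X$ and $\langle x\rangle=\langle x'\rangle$. Only the inclusion $X\cap(u_0+\Lambda)\subseteq U_{e,b}$ needs proof.

For such a pair, (3) shows that the words $xx^-$ and $x'x^-$ lie in $U_{e,b'}$, where $b'$ does not depend on the pair. Their difference is $(x-x',0)$. Also $u_0u_0^-\in U_{e,b'}$. So if $y\in X\cap(u_0+\Lambda)$, then $yu_0^-\in\operatorname{hull}_{\mathbb Z}U_{e,b'}$. By (3) and (Z), $\langle y\rangle=e$. ∎

**Proof of Theorem 1(i).** Let $U_{e,b}$ be nonempty. By (R), Proposition 2 applies to the flat $X=\operatorname{hull}_{\mathbb R}U_{e,b}$. Characters of $\mathbb Z^b/\Lambda$ separate points. Hence for each coset other than $u_0+\Lambda$ that meets $X$, there is $\xi\in[0,1)^b$ such that $\xi\cdot(x-u_0)$ is an integer on $u_0+\Lambda$ and a non-integer on that coset.

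Thus $U_{e,b}$ is the subset of $X$ on which at most $|M|$ affine functions take integer values. These values lie in $[-b,b]$, so $U_{e,b}$ is a disjoint union of at most $(2b+1)^{|M|}$ flats. Slices inherit this property, and a concatenation of flats is a flat. By Proposition 1, the cube is partitioned into $d^{O(1)}$ flats on which $f_d$ is constant. Now apply (1). ∎

**Proof of the upper bounds in Theorem 1(ii).** By (Z), every $U_{e,b}$ equals its integer hull. This property passes to slices and to concatenations. So each nonempty set $P$ in the partition of Proposition 1 is the intersection of the cube with a coset $x_0+\Lambda$ in $\mathbb Z^d$. By orthogonality of characters [17],

$$1_P(x)=\int\cos\big(2\pi\xi\cdot(x-x_0)\big)\,d\xi,$$

where $\xi\in[0,1)^d$ runs over the annihilator of $\Lambda$ with its Haar probability measure.

The integrand is a function of $\xi\cdot x\in[0,d]$ that is bounded by 1 and has total variation $4d$. On the cube it is therefore a constant plus a sum of steps, with variation at most $4d+1$. By convexity,

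$$\|1_P\|_{H_d}\le4d+1.\tag{4}$$

Hence $V=\|f_d\|_{H_d}=d^{O(1)}$.

The approximation follows by the usual sampling argument [2, 18]. If $V>0$, then $f_d$ is the mean of a random function $\pm Vg$ with $g\in H_d$. Average $\lceil2(d+1)V^2/\varepsilon^2\rceil$ independent copies. By Hoeffding's inequality, the probability of an error above $\varepsilon$ at some point is at most $2^{d+1}\exp(-d-1)<1$. ∎

**Proof of the upper bound in Theorem 2.** For nonempty $U_{e,b}$, apply Proposition 2 to the subcube $X=\operatorname{hull}_\square U_{e,b}$. Flipping a free coordinate of $u_0$ gives a point of $X$. So the unit vectors of the free coordinates fall into at most $2|M|$ classes modulo $\Lambda$. Membership of $x$ in $U_{e,b}$ is determined by the sums of $x_i$ over these classes and by the number of fixed coordinates at which $x$ differs from $u_0$.

These are at most $2|M|+1$ affine functions $l_j$ with values in $\{0,\dots,b\}$. Polynomial interpolation in the quantities $2^{l_j(x)}$ expresses the characteristic function of $U_{e,b}$ by $(b+1)^{2|M|+1}$ real exponentials $\exp(w\cdot x)$. A single letter needs two. By Proposition 1, $f_d$ is a combination of $d^{O(1)}$ real exponentials. On the cube, $\|x-c\|^2=\|c\|^2+\sum_i(1-2c_i)x_i$, so each exponential is a multiple of a Gaussian of the prescribed width. ∎

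## 5 Functions Requiring Large Networks

The lower bounds come from repeating a block that violates one of the conditions.

**Proposition 3.** *Fix an idempotent $e$, a length $b\ge1$ and a map $h:M\to\mathbb C$. Put*
$$F_m(x_1,\dots,x_m)=h(\langle x_1\rangle\cdots\langle x_m\rangle),\qquad x_i\in\{0,1\}^b.$$
*If one of the costs $A,N_p,T$ of $F_m$ is $2^{\Omega(m)}$, then the same cost of $f_d$ is frequently at least $2^{cd}$.*

**Proof.** Finitely many pairs $(\alpha_j,\beta_j)$ separate the elements of $M$. By interpolation, $h([x])$ is a fixed polynomial in the values $f(\alpha_jx\beta_j)$. Substitute $x=\bar ex_1\bar e\cdots x_m\bar e$, a word of length $n_m=m(b+|\bar e|)+|\bar e|$. For each cost $C$ we get

$$C(F_m)\le K\Big(1+\max_{n_m\le d\le n_m+K}C(f_d)\Big)^K$$

with a constant $K$. The statement follows. ∎

Let $U=U_{e,b}$ and $v\in\{0,1\}^b\setminus U$. If $\langle v\rangle$ lies in $G_e$ and has order $q$, put $\zeta=E(1/q)$. If $\langle v\rangle\notin G_e$, put $\zeta=0$. In both cases $\zeta\ne1$, and by (M2) we can choose $h$ with $h(e)=1$ and $h(\langle v\rangle^j)=\zeta^j$ for $j\ge1$. With $0^0=1$, we then have

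$$F_m(x_1,\dots,x_m)=\zeta^{\#\{i:\,x_i=v\}}\quad\text{on }(U\cup\{v\})^m.\tag{5}$$

The next two propositions hold for any set $U=\{u_1,\dots,u_k\}\subseteq\{0,1\}^b$. We regard measures as linear functionals. Let $\mu$ be the uniform probability measure on $U$, and let $\delta_v$ be evaluation at $v$. For a character $\chi$, write $\chi(u_j)=\chi(u_1)\exp(\mathrm i\varphi_j)$ with $|\varphi_j|\le\pi$ and $\varphi_1=0$. Then

$$1-|\mu(\chi)|\ge\frac{1-|\mu(\chi)|^2}2=\frac1{2k^2}\sum_{j,l}\big(1-\cos(\varphi_j-\varphi_l)\big)\ge\frac1{\pi^2k^2}\sum_j\varphi_j^2.\tag{6}$$

**Proposition 4.** *Let $v=\sum n_ju_j\in\{0,1\}^b\setminus U$, where $n_j\in\mathbb Z$ and $\sum n_j=1$. Put $\nu=\delta_v-\sum n_j\delta_{u_j}$ and $P_F(s)=(\mu+s\nu)^{\otimes m}(F)$. There is $s_0>0$ such that for all $m$ and all $F:\{0,1\}^{bm}\to\mathbb C$:*

*(i) $|P_F(s)|\le A(F)$ for complex $s$ with $|s|\le s_0$;*

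*(ii) $|P_F(s)|\le\max|F|$ for $s\in[0,s_0]$.*

*In particular, a function satisfying (5) has $A(F_m)\ge(1+s_0|\zeta-1|)^m$.*

**Proof.** Since the $n_j$ are integers with sum 1, $\chi(v)=\chi(u_1)\exp(\mathrm i\sum n_j\varphi_j)$. The constant and linear terms cancel in

$$|\nu(\chi)|=\Big|\exp\Big(\mathrm i\sum_j n_j\varphi_j\Big)-\sum_jn_j\exp(\mathrm i\varphi_j)\Big|,$$

so $|\nu(\chi)|=O(\sum\varphi_j^2)$. By (6), there is $s_0>0$ such that $|(\mu+s\nu)(\chi)|\le1$ for all $\chi$ and $|s|\le s_0$. Characters factor over blocks, which proves (i).

The measure $\nu$ has total mass zero and is negative only on $U$. After decreasing $s_0$, the measure $\mu+s\nu$ is a probability measure for $s\in[0,s_0]$, which proves (ii). Finally, (5) gives $P_{F_m}(s)=(1+s(\zeta-1))^m$. Choose $|s|=s_0$ with $s(\zeta-1)\ge0$. ∎

**Proof of Theorem 1(iii).** Take $v\in\operatorname{hull}_{\mathbb Z}U\setminus U$ with $U=U_{e,b}$. The first bound follows from Propositions 3 and 4 and (2).

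For the second we use Markov's inequality, as in [19, 20]. Choose $\alpha,\beta$ with

$$\Delta=|f(\alpha\bar ev\bar e\beta)-f(\alpha\bar e\beta)|>0,$$

and put $\varepsilon_0=\Delta/(2+2\sum|n_j|)$. By the Weierstrass theorem, a fixed polynomial maps the closed $\varepsilon$-neighborhood of each value of $f$ into its $\varepsilon_0$-neighborhood. Composing $g$ with it increases $A(g)$ at most polynomially. So it suffices to bound $A(g)$ from below when $\max|g-f_d|\le\varepsilon_0$.

Let $d=|\alpha|+n_m+|\beta|$. Let $F$ and $F^*$ be the restrictions of $f_d$ and $g$ to the words $\alpha\bar ex_1\bar e\cdots x_m\bar e\beta$. The derivative $P_F'(0)$ is a sum of $m$ terms, each applying $\nu$ to one block and $\mu$ to the others. Hence $|P_F'(0)|=m\Delta$ and $|P_{F^*}'(0)|\ge m\Delta/2$.

By Proposition 4(i) and Cauchy's estimate, the $j$th coefficient of $P_{F^*}$ has modulus at most $A(g)s_0^{-j}$. Truncation at degree $J=\lceil\log_2(2+A(g))\rceil$ therefore changes $P_{F^*}$ by at most 1 on $[0,s_0/2]$. By Proposition 4(ii), the truncation is bounded there by a constant. Markov's inequality bounds its derivative at zero by $O(J^2)$. Thus $J=\Omega(\sqrt m)$, and (2) completes the proof. ∎

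The next proposition applies to functions of small variation. Its proof uses level sets on the circle, following Halász [21], and Ruzsa's covering argument [22].

**Proposition 5.** *Let $v\in\operatorname{hull}_{\mathbb R}U\setminus U$. There is $p\in(0,1)$ such that functions satisfying (5) with $\zeta=0$ have $N_p(F_m)=2^{\Omega(m)}$.*

**Proof.** The affine relation can be taken rational. So there are integers $D\ge2$ and $n_j$ with

$$D(v-u_1)=\sum_jn_j(u_j-u_1).$$

Put

$$S=\sum_j|n_j|,\qquad p=\frac1{8D},\qquad K=16D,\qquad\tau=2^{-1/p},\qquad\gamma=\frac{\tau}{3\pi S}.$$

Let $\ell=\lfloor c_0m\rfloor$, where $c_0=\tau\gamma^2/(6k^2(D+1)^{2K})$, and let $m$ be so large that $\ell\ge1$.

*A random functional.* Choose a uniformly random set $I\subseteq\{1,\dots,m\}$ of size $\ell$, and independent uniform residues $\kappa_i$ modulo $D$. Let $\Psi$ be the tensor product of the functionals $\mu$ for $i\notin I$ and $\mu-E(-\kappa_i/D)\delta_v$ for $i\in I$. Always $\Psi(F_m)=1$. We will show that every flat $H$ satisfies

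$$\mathbb E\,|\Psi(1_H)|^p\le2\cdot2^{-p\ell}.\tag{7}$$

This suffices. Indeed, $F_m=\sum c_j1_{H_j}$ implies $1\le\sum|c_j|^p|\Psi(1_{H_j})|^p$, and taking expectations gives $\sum|c_j|^p\ge2^{p\ell-1}$.

Write $H=\{\sum_ia_i\cdot x_i=t\}$ with $a_i\in\mathbb Z^b$, $t\in\mathbb Z$. Put

$$y_{ij}=a_i\cdot(u_j-u_1),\qquad z_i=a_i\cdot(v-u_1),\qquad\sigma_i(\theta)=\frac1k\sum_jE(\theta y_{ij}).$$

Then $Dz_i=\sum_jn_jy_{ij}$. Fourier inversion on $\mathbb R/\mathbb Z$ gives $|\Psi(1_H)|\le\int\Phi(\theta)\,d\theta$, where

$$\Phi(\theta)=\prod_{i\notin I}|\sigma_i(\theta)|\ \prod_{i\in I}\big|\sigma_i(\theta)-E(\theta z_i-\kappa_i/D)\big|\le2^\ell.$$

*Level sets.* Let $\|\cdot\|$ denote distance to the nearest integer. Put

$$\rho_i(\theta)=\max_j\|\theta y_{ij}\|,\qquad\rho=\Big(\sum_i\rho_i^2\Big)^{1/2},\qquad B_r=\{\theta:\rho(\theta)\le r\}.$$

The function $\rho$ is even and subadditive. By (6), $|\sigma_i|\le\exp(-4\rho_i^2/k^2)$. Since $\rho_i\le1/2$, for $r_0=k\sqrt\ell$ we obtain

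$$\Phi(\theta)\le2^\ell\exp(-3\ell)\le2^{-\ell}\qquad(\theta\notin B_{r_0}).\tag{8}$$

If the measure $|B_{r_0}|$ is at most $4^{-\ell}$, then $\int\Phi\le2\cdot2^{-\ell}$ and (7) follows. Otherwise, one of the radii $r=(D+1)^qr_0$ with $0\le q<K$ satisfies

$$|B_{(D+1)r}|\le4^{\ell/K}|B_r|=2^{p\ell}|B_r|.$$

*Covering.* Let $W=\{D\phi:\phi\in B_r\}\subseteq B_{Dr}$. Taking preimages under multiplication by $D$ preserves measure on the circle, so $|W|\ge|B_r|$. Choose a maximal family $\theta_1,\dots,\theta_L\in B_r$ for which the sets $\theta_h+W$ are disjoint. These sets lie in $B_{(D+1)r}$, so $L\le2^{p\ell}$. By maximality, $B_r$ is covered by the sets

$$C_h=B_r\cap\{\theta_h+D\phi:\phi\in B_{2r}\}.$$

Let $\kappa_{h,i}/D$ be a multiple of $1/D$ nearest to $\theta_hz_i$ modulo 1. For $\theta\in C_h$, call an index $i$ *good* if

$$\rho_i(\theta)\le\gamma,\qquad\rho_i(\theta_h)\le\gamma,\qquad\|(\theta-\theta_h)z_i\|\le S\gamma,$$

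and *bad* otherwise. If $\theta=\theta_h+D\phi$ with $\phi\in B_{2r}$, then $\|(\theta-\theta_h)z_i\|\le S\rho_i(\phi)$. So the number of bad indices is at most $(r^2+r^2+4r^2)/\gamma^2\le\tau m$.

For good $i$ we have $\|D\theta_hz_i\|\le S\gamma$, and hence $\|\theta z_i-\kappa_{h,i}/D\|\le2S\gamma$. If moreover $i\in I$ and $\kappa_i=\kappa_{h,i}$, then the $i$th factor of $\Phi$ is at most $2\pi\gamma+4\pi S\gamma\le2\tau$. Let $X_h$ count the indices $i\in I$ with $\kappa_i=\kappa_{h,i}$, and let $Y_h(\theta)$ count the bad indices in $I$. We have shown that

$$\Phi(\theta)\le2^\ell\,\tau^{X_h-Y_h(\theta)}\qquad(\theta\in C_h).$$

*Expectations.* Given $I$, the variable $X_h$ is binomial with parameters $\ell$ and $1/D$. Since $\tau^p=1/2$,

$$\mathbb E\,(\tau^{pX_h}\mid I)=\Big(1-\frac1{2D}\Big)^\ell\le\exp(-4p\ell).$$

The variable $Y_h(\theta)$ depends only on $I$. Since at most $\tau m$ indices are bad,

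$$\mathbb E\,\tau^{-Y_h(\theta)}\le\sum_j\tau^{-j}\,\mathbb E\binom{Y_h(\theta)}j\le\sum_j\tau^{-j}\binom\ell j\tau^j=2^\ell.$$

By Jensen's inequality,

$$\sum_{h=1}^L\mathbb E\Big(\int_{C_h}\Phi\Big)^p\le2^{p\ell}\cdot2^{p\ell}\exp(-4p\ell)\cdot2^{p\ell}\le2^{-p\ell}.$$

Together with (8) and subadditivity of the $p$th power, this proves (7). ∎

**Proof of the lower bound in Theorem 1(ii).** Since (R) fails, some $v\in\operatorname{hull}_{\mathbb R}U_{e,b}$ has $\langle v\rangle\notin G_e$. So (5) holds with $\zeta=0$. By Propositions 3 and 5, $N_p(f_d)$ is frequently exponential in $d$. By (2), it is at most $d^{O(1)}n\max_j|w_j|^p$. ∎

**Proof of the lower bound in Theorem 2.** For any division of the variables into two groups, $T(F)$ is at least the rank of the resulting matrix. By Proposition 3, it suffices to find in some $F_m$ the $m$th Kronecker power of a nonsingular $2\times2$ matrix.

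Suppose first that (C) fails. Then for some $e,b$, the nonempty set $V=\{x\in\{0,1\}^b:\langle x\rangle\in G_e\}$ is not a subcube. Hence for some division of the coordinates there are $(y,z),(y',z')\in V$ with $(y,z')\notin V$. Let $h$ be the characteristic function of $G_e$. By (M2), $F_m=\prod_i1_V(x_i)$, which contains the Kronecker power of $\begin{pmatrix}1&0\\ *&1\end{pmatrix}$.

Suppose next that, for some division, a set $U_{e,b}$ contains $(y,z),(y',z),(y,z')$ but not $v=(y',z')$. Then (5) gives the Kronecker power of $\begin{pmatrix}1&1\\1&\zeta\end{pmatrix}$.

It remains to show that (Z) holds when neither case occurs. Then (C) holds. Moreover, if several modifications of a word on disjoint sets of positions each keep it in $U_{e,b}$, so does their combination.

Fix $u\in U_{e,b}$ and $X=\operatorname{hull}_\square U_{e,b}$. For a free coordinate $i$ of $X$, let $u^i$ be $u$ with bit $i$ flipped, and put $t_i=\langle u^i\rangle\in G_e$. Consider the word $uu^-\cdots u^-$ with $b$ copies of $u^-$. By (3), flipping bit $i$ and replacing any one copy by $(u^i)^-$ preserves its value $\langle\cdot\rangle=e$.

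Let $x\in X$ differ from $u$ at $i_1,\dots,i_q$, listed in any order. Combining these modifications gives $\langle x\rangle t_{i_1}^{-1}\cdots t_{i_q}^{-1}=e$. So the $t_i$ commute, and

$$\langle x\rangle=\prod_it_i^{|x_i-u_i|}\qquad(x\in X).$$

On the cube, the exponents are affine functions of $x$ with integer coefficients. Therefore $\langle v\rangle=e$ for every $v\in\operatorname{hull}_{\mathbb Z}U_{e,b}$, which is (Z). ∎

All three cases of Theorem 1 occur. Read a word of length $d=3m$ as triples $(x_i,y_i,z_i)$. The following tests define $\{0,1\}$-valued finite-state functions, taken to be zero at other lengths.

**Corollary 1.** *For $d$ divisible by 3:*

*(i) the test $x+y=z$ for binary numbers is represented by two perceptrons;*

*(ii) the test "$x_i\oplus y_i=z_i$ for all $i$" has variation at most $4d+1$, but every shallow perceptron network representing it has $2^{\Omega(d)}$ units or an output weight of size $2^{\Omega(d)}$;*

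*(iii) the test "$x_iy_i=z_i$ for all $i$" has variation $2^{\Omega(d)}$.*

**Proof.** The first test defines a flat. The second defines the intersection of the cube with a subgroup, so (4) applies. Its lower bound follows from Proposition 5 and (2), since $100=\frac12(000+110+101-011)$ as vectors. For the third, use Proposition 4 and (2) with $110=100+010-000$. ∎

## 6 Discussion

For finite-state tasks, variation with respect to half-spaces is either polynomially bounded or frequently exponential. It characterizes tractability of uniform approximation, while exact representation requires the additional condition (R). The exponent $\sqrt d$ in Theorem 1(iii) is optimal in general, up to a logarithmic factor. Indeed, the test for two consecutive ones violates (Z), but it is uniformly approximated by a bounded polynomial of degree $O(\sqrt d)$ [19], which has variation $d^{O(\sqrt d)}$.

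As in [1], our lower bounds for perceptrons concern the number of units *or* the size of output weights. We do not obtain a superpolynomial bound on the number of perceptrons alone. To our knowledge, this remains open for every polynomial-time computable Boolean function [14, 23]. We also do not classify representations by the sign of a network. Finally, a failure of (Z) or (R) always has a finite witness, but we do not know whether these conditions are decidable.
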